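# The Price of Freezing: Consolidating Context Streams into Append-Only Feed-Forward Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential consolidation can write each context into new feed-forward channels while all earlier writes stay frozen. We determine how wide such a memory must grow. We study one SwiGLU layer with states in the unit ball, and streams of contexts that some expansion of path norm $B$ fits jointly. Let $m=(B/\varepsilon)^2$. Batch consolidation reaches root-mean-square error $\varepsilon$ on every context with $O(m)$ channels. When contexts take their query distributions from a fixed pool of size $n\ge m^2$, we prove that the optimal worst-case expected width under frozen writes is $m\cdot\min\{\log n,m\}$, up to factors polylogarithmic in $m$. A stream fixed in advance therefore costs only a polylogarithmic factor over the batch guarantee, in any dimension. In contrast, corrections aimed at the model's current errors can force $\Omega(m^2)$ channels in dimension at most $m$. The bound for fixed streams extends to revisions of bounded total drift and, under a Lipschitz assumption, to writes in every Transformer layer. Our learners use replay and are not claimed to be computationally efficient.

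## 1 Introduction

A long-lived learner must keep adding to what it knows. Complementary learning systems theory explains this ability through slow reorganization, in which replay lets new experience reshape existing connections [McClelland et al., 1995]. Artificial systems often take a simpler route: they freeze what has been learned and add capacity. Each update is then small and reversible, but later evidence can never repair an earlier choice in place.

Cortex [Zhang et al., 2026] brings this design to language models. Its Structural variant distills each context into added SwiGLU channels and freezes them afterwards. One channel per layer per edit performs well over 50 factual edits. Its theory shows that a single update can interpolate a finite set of states. The authors leave open how capacity should be managed over a lifetime, and propose alternating expansion with reorganization. This raises a basic question: *how much does a memory lose by never revising its earlier writes?*

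We compare sequential consolidation with the batch guarantee. If an expansion of path norm $B$ fits all contexts, Maurey's sampling argument gives one of width $O(m)$, where $m=(B/\varepsilon)^2$. A sequential learner does not know the future contexts. It can cancel and rewrite its memory after each mistake, but about $m$ mistakes at $m$ channels each cost about $m^2$ channels. We show when this square can be removed and when it is necessary.

Our learner answers three questions. **1)** *What should be written?* It tracks the solution that minimizes a convex potential, so that its squared movement is paid for by rising potential. **2)** *Where should it be written?* It uses pairs of nearly cancelling channels at many scales, so that squared movement also bounds the width of a write. **3)** *How should writes be scheduled?* It follows a dyadic tree over potential values, so that each channel is written once and cancelled at most once.

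Our **contributions** are: **1)** We determine the worst-case width of append-only consolidation in one layer, up to polylogarithmic factors in $m$, for every pool size $n\ge m^2$. **2)** We give a dimension-free sequential counterpart of the Maurey–Barron theorem, with $m\,\mathrm{polylog}(mT)$ channels for $T$ compatible contexts fixed in advance. **3)** We show that error-driven corrections can force $\Omega(m^2)$ channels in one layer, on streams that rank-one updates handle exactly. **4)** We extend the upper bound to replay of queries, revised facts, and multiple layers, under the assumptions stated in Section 5.

## 2 Problem Formulation

**Notation.** A state $x$ is a normalized feed-forward input, rescaled to lie in the unit ball of $\mathbb R^d$. A *channel* is a map
$$x\mapsto a\,(u^\top x)\,\mathrm{SiLU}(g^\top x),\qquad a\in\mathbb R^{d'},\quad u,g\in\mathbb R^d .$$
An *expansion* is a finite sum of channels. Its *width* is the number of channels, and its *path norm* is $\sum|a||u||g|$, with $|\cdot|$ the Euclidean norm. Let $\mathcal S_B$ be the set of expansions of path norm at most $B$, of any width. We write $\|f\|_\infty$ for the supremum of $|f|$ on the ball and $\|f\|_Q$ for the $L^2(Q)$ norm.

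**Contexts.** A context $C$ consists of a tolerance $\tau\ge0$ and a joint law of a state $x$ and a square-integrable required correction $\delta$. Its *query distribution* is the law of $x$. Its error is the root of the hidden-state MSE:
$$\mathrm{err}_C(f)=\bigl(\mathbb E|f(x)-\delta|^2\bigr)^{1/2}.$$
A single fact is a point mass, and a retention requirement has $\delta=0$. We say that $f$ *meets* $C$ if $\mathrm{err}_C(f)\le\tau$. A stream is *$B$-compatible* if, for each prefix, one member of $\mathcal S_B$ meets all its contexts.

**Frozen writes.** The learner starts from $N_0=0$. After receiving $C_t$, it appends finitely many channels with arbitrary weights. With probability one, the result must satisfy
$$\mathrm{err}_{C_s}(N_t)\le\tau_s+\varepsilon\qquad\text{for all }s\le t. \tag{1}$$
The learner may randomize and replay earlier contexts. Its cost is the total number of channels appended. Cancelling a channel means appending its negative, and this is charged too.

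**Consolidation settings.** A *pool* of $n$ query distributions is fixed before the learner's random choices. At each step, an adversary sees $N_{t-1}$ and chooses a context whose query distribution is in the pool, keeping the stream $B$-compatible. The learner knows $B,\varepsilon,n$, but need not know the pool. A stream of $T$ contexts fixed in advance has $n\le T$. The value $n=\infty$ removes the restriction.

Let $W(m,n)$ be the optimal worst-case expected cost, over all dimensions and stream lengths. By rescaling outputs, it depends on $B$ and $\varepsilon$ only through $m=(B/\varepsilon)^2$.

**Theorem 2.1 (The price of freezing).** *There are absolute constants $c_1,c_2,m_0>0$ such that the following hold for $m\ge m_0$.*

*(a) Every finite $B$-compatible stream admits a batch expansion of width at most $c_2m$ that satisfies (1).*

*(b) For every $n$,*
$$W(m,n)\le c_2\min\{\,m\log^5\!m\,\log(mn),\ \ m^2\log^2\!m\,\}.$$
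*The second bound is attained deterministically and also holds for $n=\infty$.*

*(c) For $n\ge m^2$,*
$$W(m,n)\ge c_1\,m\min\{\log n,m\}/\log m,$$
*even for streams fixed in advance and a pool known to the learner.*

*(d) $W(m,\infty)\ge c_1m^2$, even for streams of at most $m^2$ single facts.*

*Parts (c) and (d) use scalar outputs, zero tolerances and $d\le m$.*

The comparison is with the norm-based batch guarantee. No similar comparison with the narrowest batch solution is possible: Section 4 gives streams that two channels fit exactly but that cost $\Omega(m)$ sequentially.

## 3 Consolidating with Frozen Writes

We describe the learner for $B=1$. Appendix A gives the full construction and proofs.

### 3.1 What to Consolidate: The Solution of Least Potential

**Motivation.** Many expansions fit a prefix of the stream. An arbitrary choice can change greatly from one step to the next, and every change must be paid for in channels.

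**Target selection.** We represent expansions by points $h$ of a space with a norm $\nu$ and a uniformly convex potential $V$. Let $h_t$ minimize $V$ among points that approximately meet the first $t$ contexts. The feasible sets shrink, so $v_t=V(h_t)$ is nondecreasing. It stays below $P=O(\log^2m)$, and
$$\nu(h_t-h_s)^2\le v_t-v_s\qquad(s\le t). \tag{2}$$

### 3.2 Where to Consolidate: Paired Channels at Many Scales

**Motivation.** Inequality (2) helps only if $\nu^2$ controls the width needed to write an increment. The path norm controls width, but it is not uniformly convex.

**Paired channels.** We smooth the channel weights with Gaussian noise at scales $s_0,s_0/2,s_0/4,\dots$. The difference between consecutive scales is an average of pairs of channels with nearly equal gates. At scale $s$, such a pair has output of order $s$, and hence variance of order $s^2$.

The averaging density has bounded $L^p$ norm for $p\approx1+s^2$. The convexity constant of that space is also of order $s^2$. These two factors cancel at every scale, so each scale adds only a bounded amount to the potential, apart from logarithms. An increment $\Delta$ can then be written to accuracy $\varepsilon$ on the whole pool with about $(1+\nu(\Delta)^2/\varepsilon^2)\log n$ channels.

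### 3.3 How to Write: A Dyadic Schedule

Writing each increment separately would accumulate sampling error. We instead divide $[0,P)$ into dyadic intervals. When $v_t$ first enters an interval, we write the change in $h_t$ since it entered the parent interval. When $v_t$ leaves, we cancel that write.

Only $O(\log m)$ writes are active at a time. Level $\ell$ has $2^\ell$ intervals, and by (2) each has squared increment $O(P2^{-\ell})$. Every level therefore costs the same, about $Pm\log n$ channels up to logarithms in $m$.

## 4 Hard Streams

**Design principle.** The hard streams involve one skill and $H$ topics. The learner knows the skill, and discovers one topic at a time whether it applies. A frozen channel cannot change its scope, so the skill must be copied or cancelled again for many topics.

**Instantiation.** Let $H=\lfloor m/1200^2\rfloor$, $\eta=H^{-1/2}$ and $1\le M\le H$. Write states as $x=(x_0,z,w)\in\mathbb R\times\mathbb R^M\times\mathbb R^H$. Topic $t$ uses the states
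$$x=\tfrac12(1,\eta\zeta,e_t),\qquad|\zeta|\le\sqrt{2M},$$
which lie in the unit ball. Put $\sigma_\lambda(y)=\mathrm{SiLU}(\lambda y)/\lambda$. For $b\in\{0,1\}^H$ and $\lambda=B/\varepsilon$, define
$$f_b(x)=\frac{B}{3M}\sum_{i=1}^M\sum_{\pm}x_0\,\sigma_\lambda\bigl(\pm z_i-\eta\,b^\top w\bigr). \tag{3}$$
This expansion has width $2M$ and path norm at most $2\sqrt2B/3\le B$.

On topic $t$, the function $f_b$ depends on $b$ only through $b_t$. Changing that bit changes the target by approximately
$$A\varphi(\zeta),\qquad \varphi(\zeta)=\frac1M\sum_i\min\{|\zeta_i|,1\},\qquad A=\frac{B\eta}{12}\ge100\varepsilon .$$
Appendix B shows that any write realizing this change must read nearly $M$ directions of $\zeta$. The total cost is then nearly $HM$. The choice $M=1$ gives the two-channel example mentioned after Theorem 2.1.

## 5 Extensions and Analysis

We examine four features of the Cortex protocol. The corollaries are proved in Appendix C.

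**RQ1: Most contexts can be replayed from their queries alone.** Every earlier checkpoint is a prefix of the list of frozen channels, so it can regenerate targets.

**Corollary 5.1.** *Suppose all contexts have $\tau=0$ and $\delta=f^*(x)$ for one $f^*\in\mathcal S_B$. Then the bounds of Theorem 2.1(b) hold, with a larger constant, for a learner that stores the targets of only $O(m\log^2m)$ contexts. For every other context it stores the query distribution and a checkpoint index.*

**RQ2: Revisions cost in proportion to their drift.** Suppose that at step $t\le T$ only a set $\mathcal C_t$ of at most $T$ contexts is valid, and that (1) is required only for this set.

**Corollary 5.2.** *Let the sets $\mathcal C_t$ be fixed in advance, with $T$ known. Suppose $f_t\in\mathcal S_B$ meets every context in $\mathcal C_t$, and the differences $f_t-f_{t-1}$ for $t\ge2$ have representations of total path norm at most $\rho B$. Then expected cost $O((1+\rho)\,m\log^6(mT))$ suffices.*

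**RQ3: The upper bound survives changes in upstream layers.** Let block $\ell\le L$ map a sequence of hidden states $y$ to $F_\ell(y)+R_\ell(U_\ell(y))$. The frozen map $F_\ell$ includes attention and the pretrained FFN. The frozen map $U_\ell$ gives the normalized FFN inputs, and the expansion $R_\ell$ acts at each position. A context now specifies random input sequences and target states at every layer. Errors are root mean squares over sequences and positions.

**Corollary 5.3.** *Let $T$ such contexts be fixed in advance. Suppose expansions $R_1^*,\dots,R_L^*\in\mathcal S_B$ match every context at every layer within error $\tau$, and make every block $\gamma$-Lipschitz in the root-mean-square norm over positions. Given $B,T,\tau,\gamma$, a learner with frozen writes keeps the layer-$\ell$ error on every past context at most*
$$\bigl(\varepsilon+(1+\gamma)\tau\bigr)\sum_{i=0}^{\ell-1}\gamma^i .$$
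*Its expected cost is $O(m\log^5\!m\,\log(mT))$ per layer.*

**RQ4: Rank-one updates can change scope when Structural writes cannot.** In (3), flipping $b_t$ adds a rank-one matrix to the gate weights and affects no other topic. Once the $2M$ channels are present, at most one rank-one update per topic therefore fits the stream exactly. This is the form of update used by Cortex's Synaptic variant. On the streams of Theorem 2.1(d), total rank at most $m$ replaces $\Omega(m^2)$ appended channels.

## 6 Related Work

**Context as a parameter update.** Dherin et al. [2025] and Goldwaser et al. [2025] express a context as an input-dependent change of FFN weights. Zhang et al. [2026] prove that a fixed Structural update interpolates a finite set of states. These results concern one update. Our bounds concern all updates together, and apply to whole distributions of states.

**Growing networks and sparse approximation.** Freezing old units and adding new ones goes back to cascade-correlation [Fahlman and Lebiere, 1990] and progressive networks [Rusu et al., 2016]. The batch rate is due to Maurey [Pisier, 1981], Jones [1992] and Barron [1993]. Proposition A.1 is a routine version of it for gated channels. Greedy expansions also freeze their terms, but they approximate a target known in advance [Klusowski and Siegel, 2023].

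**Online learning.** Rakhlin et al. [2015] give online guarantees for norm-bounded networks, and Doron-Arad et al. [2026] give realizable loss bounds for ReLU networks. These are the closest sequential results, and they do not charge for changing the network. Combining a mistake bound with repeated sampling suggests the $m^2$ bound in Theorem 2.1(b). Projection-free methods build predictors from atoms, with regret $T^{3/4}$ [Hazan and Kale, 2012], or $T^{2/3}$ for smooth losses [Hazan and Minasyan, 2020]. Those rates correspond to $\varepsilon^{-4}$ and $\varepsilon^{-3}$ rounds, although they concern regret and oracle calls. To our knowledge, the near-linear width bound and the matching lower bounds are new.

**Sources of the techniques.** We use Gaussian smoothing as in PAC-Bayes margin bounds [Langford and Shawe-Taylor, 2002], $p$-norm potentials [Gentile, 2003], and multilevel sampling [Giles, 2008]. The schedule adapts tree aggregation [Dwork et al., 2010] and difference estimators [Woodruff and Zhou, 2021]. The lower bounds use a standard kernel argument and the pigeonhole step of partial coloring [Beck, 1981]. The new step is a dimension-free potential whose increments control the number of channels in a write.

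## 7 Conclusion and Future Work

For compatible contexts in one SwiGLU layer, frozen writes need worst-case width $m\min\{\log n,m\}$, up to polylogarithmic factors in $m$, when $n\ge m^2$. Freezing nearly preserves the batch guarantee on fixed streams, and squares it under error-driven correction. Our guarantees cover only the contexts presented, including retention contexts. Our learners solve infinite-dimensional convex programs, and our lower bounds concern writes in one layer. Open directions include efficient learners and whether low-rank or multi-layer writes avoid the quadratic cost on all adaptive streams.

## References

- Ball, Carlen, Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory.*
- Beck (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica.*
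- Dherin et al. (2025). Learning without training: the implicit dynamics of in-context learning. Preprint.
- Doron-Arad, Mehalel, Mossel (2026). Online realizable regression and applications for ReLU networks. arXiv:2602.19172.
- Dwork, Naor, Pitassi, Rothblum (2010). Differential privacy under continual observation. *STOC.*
- Fahlman, Lebiere (1990). The cascade-correlation learning architecture. *NIPS.*
- Gentile (2003). The robustness of the p-norm algorithms. *Machine Learning.*
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research.*
- Goldwaser, Munn, Gonzalvo, Dherin (2025). Equivalence of context and parameter updates in modern transformer blocks. arXiv:2511.17864.
- Hazan, Kale (2012). Projection-free online learning. *ICML.*
- Hazan, Minasyan (2020). Faster projection-free online learning. *COLT.*
- Jones (1992). A simple lemma on greedy approximation in Hilbert space. *Ann. Statist.*
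- Klusowski, Siegel (2023). Sharp convergence rates for matching pursuit. Preprint.
- Langford, Shawe-Taylor (2002). PAC-Bayes and margins. *NIPS.*
- Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT.*
- McClelland, McNaughton, O'Reilly (1995). Why there are complementary learning systems in the hippocampus and neocortex. *Psych. Review.*
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle.*
- Rakhlin, Sridharan, Tewari (2015). Online learning via sequential complexities. *JMLR.*
- Rusu et al. (2016). Progressive neural networks. Preprint.
- Woodruff, Zhou (2021). Tight bounds for adversarially robust streams and sliding windows via difference estimators. *FOCS.*
- Zhang et al. (2026). Cortex: consolidating context into parametric memory. arXiv:2610.20399.

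## Appendix A: Upper Bounds

Normalize $B=1$, so that $\varepsilon=m^{-1/2}$. Each $\sigma_\lambda$ is $1.1$-Lipschitz and satisfies
$$|\sigma_\lambda(y)|\le|y|,\qquad 0\le y_+-\sigma_\lambda(y)\le\frac1{e\lambda},\qquad|\partial_\lambda\sigma_\lambda(y)|\le\frac{y^2}4. \tag{4}$$
Every $f\in\mathcal S_1$ is a convex combination of zero and *unit channels* $a(u^\top x)\sigma_\lambda(g^\top x)$, where $|a|=|u|=|g|=1$ and $\lambda>0$.

We use three published inequalities.

- **Contraction** [Maurer, 2016]. Let $F_i$ be $\Gamma$-Lipschitz on the range of $z_i:S\to\mathbb R^3$, and let $\epsilon_i,\epsilon_{il}$ be independent uniform signs. Then
$$\mathbb E\sup_s\sum_i\epsilon_iF_i(z_i(s))\le\sqrt2\,\Gamma\,\mathbb E\sup_s\sum_{i,l}\epsilon_{il}z_{il}(s).$$
- **Uniform convexity** [Ball et al., 1994]. For $1<p\le2$,
$$\|(h+h')/2\|_p^2+(p-1)\|(h-h')/2\|_p^2\le(\|h\|_p^2+\|h'\|_p^2)/2.$$
This also holds for Euclidean-valued functions, since pairing with an independent Gaussian vector embeds them isometrically, up to scale, into scalar $L^p$.
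- **Bernstein's inequality** [Pinelis, 1994]. Let $Z_1,\dots,Z_k$ be independent and centered in a separable Hilbert space, with $\mathbb E\|Z_i\|^r\le r!\,b^r$ for integers $r\ge2$. Then
$$\Pr\Bigl(\Bigl\|\frac1k\sum_iZ_i\Bigr\|\ge y\Bigr)\le2\exp\Bigl(-\frac{ky^2}{4b^2+2by}\Bigr).$$

### A.1 Batch consolidation

**Proposition A.1 (Uniform sampling).** *For every $f\in\mathcal S_1$ and $k\ge1$, some expansion $N$ of width at most $k$ has $\|f-N\|_\infty\le17/\sqrt k$.*

*Proof.* Average $k$ independent draws from the convex combination defining $f$. The error is the supremum of $y^\top(f-N)(x)$ over $|x|,|y|\le1$. The map $(z_1,z_2,z_3)\mapsto z_1z_2\sigma_\lambda(z_3)$ is $2$-Lipschitz on $[-1,1]^3$. Apply symmetrization, then contraction with $z_i=(a_i^\top y,u_i^\top x,g_i^\top x)$. Each of the three resulting linear terms has expected supremum at most $\sqrt k$. The expected error is thus at most $(2/k)\cdot2\sqrt2\cdot3\sqrt k<17/\sqrt k$. ∎

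This proves Theorem 2.1(a).

### A.2 A potential that controls write width

**Lemma A.2 (Multiscale representation).** *There are a Banach space $(\mathcal X,\nu)$, a linear map $h\mapsto f_h$ into functions on the ball, a continuous $V\ge0$ with $V(0)=0$, and $P=O(\log^2m)$ with the following properties.*

*(i) Every $f\in\mathcal S_1$ has an $h$ with $\|f-f_h\|_\infty\le\varepsilon/4$ and $V(h)<P$.*

*(ii) For all $h,h'$,*
$$V\Bigl(\frac{h+h'}2\Bigr)+\frac{\nu(h-h')^2}2\le\frac{V(h)+V(h')}2 .$$

*(iii) Each $h$ has a random expansion $X_h$ of width at most two such that, for every state $x$ and $r\ge1$,*
$$\mathbb EX_h(x)=f_h(x),\qquad\mathbb E|X_h(x)|^r\le(r\nu(h))^r.$$
*In particular, $\|f_h\|_\infty\le\nu(h)$.*

*Proof.* Let $K=\lceil64/\varepsilon^2\rceil$ and $\Lambda=\{i\varepsilon/8:1\le i\le K\}$. By (4), every $\sigma_\lambda$ is within $\varepsilon/8$ on $[-1,1]$ of some $\sigma_{\lambda'}$ with $\lambda'\in\Lambda$. Put $J=\lceil\log_2(8/\varepsilon)\rceil$. For $0\le j\le J$, define
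$$q_j=4^j\ln K,\qquad s_j=q_j^{-1/2},\qquad p_j=\frac{q_j}{q_j-1}\in(1,2].$$

Let $\pi_j$ be the law of $\omega=(\lambda,u,g)$, where $\lambda$ is uniform on $\Lambda$, $u,g\sim N(0,s_j^2I)$, and all three are independent. With a further independent $\xi\sim N(0,I)$, set
$$\Phi_0(x)=(u^\top x)\,\sigma_\lambda(g^\top x),$$
$$\Phi_j(x)=(u^\top x)\bigl[\sigma_\lambda(g^\top x)-\sigma_\lambda((g+\sqrt3s_j\xi)^\top x)\bigr]\qquad(j\ge1).$$
Let $\mathcal X=\prod_jL^{p_j}(\pi_j;\mathbb R^{d'})$, and put $\kappa_0=1$ and $\kappa_j=2s_j$ for $j\ge1$. Define
$$f_h(x)=\sum_j\mathbb E_{\omega\sim\pi_j,\xi}[h_j(\omega)\Phi_j(x)],\qquad\nu(h)=\sum_j\kappa_j\|h_j\|_{p_j},$$
$$V(h)=2(J+1)\sum_j\kappa_j^2(q_j-1)\|h_j\|_{p_j}^2 .$$

*Property (i).* Take a unit channel with parameters $\bar a,\bar u,\bar g$, and round its $\lambda$ to $\bar\lambda\in\Lambda$ at a cost of $\varepsilon/8$. Let $h_j$ be $\bar a$ times the density, with respect to $\pi_j$, of the law
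$$\delta_{\bar\lambda}\otimes N(\bar u,s_j^2I)\otimes N(\bar g,s_j^2I).$$
Put $G_j(x)=\mathbb E\,\sigma_{\bar\lambda}((\bar g+s_j\xi)^\top x)$ and $G_{-1}=0$. Since $s_j^2+3s_j^2=s_{j-1}^2$, level $j$ contributes $\bar a(\bar u^\top x)(G_j-G_{j-1})(x)$. The sum telescopes to $\bar a(\bar u^\top x)G_J(x)$. This is within $1.1\sqrt{2/\pi}\,s_J\le\varepsilon/8$ of the rounded channel.

The density of $N(\theta,s^2I)$ with respect to $N(0,s^2I)$ has $L^p$ norm $\exp((p-1)|\theta|^2/(2s^2))$. Here $|\theta|^2=2$, so
$$\|h_j\|_{p_j}=K^{1/q_j}\exp\Bigl(\frac{q_j}{q_j-1}\Bigr)\le e^3 .$$
Both bounds pass to convex combinations. Since $\kappa_j^2q_j=4$ for $j\ge1$, we may take $P=2e^6(J+1)(q_0+4J)$.

*Property (ii).* Apply uniform convexity at each level, using $(p_j-1)(q_j-1)=1$. The midpoint gap of $V$ is at least
$$\frac{J+1}2\sum_j\kappa_j^2\|h_j-h_j'\|_{p_j}^2 .$$
By Cauchy–Schwarz, this is at least $\nu(h-h')^2/2$.

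*Property (iii).* A standard normal variable has $L^k$ norm at most $\sqrt k$ for $k\ge1$. Under $\pi_j$ we therefore have
$$\bigl\||u^\top x|^r\bigr\|_{q_j}\le(s_j\sqrt{rq_j})^r=r^{r/2},$$
and the same bound holds for $g$.

For $j=0$, use $|\Phi_0|\le|u^\top x||g^\top x|$ and the independence of $u$ and $g$. For $j\ge1$, use $|\Phi_j|\le2s_j|u^\top x||\xi^\top x|$ and integrate $\xi$ first, which is possible because $h_j$ does not depend on $\xi$. In both cases Hölder's inequality gives
$$\mathbb E\bigl[|h_j|\,|\Phi_j(x)|^r\bigr]\le\|h_j\|_{p_j}(\kappa_jr)^r. \tag{5}$$

For $h\ne0$, draw $j$ with probability $\alpha_j=\kappa_j\|h_j\|_{p_j}/\nu(h)$. Draw $\omega$ with density $|h_j|/\|h_j\|_1$ relative to $\pi_j$, and draw $\xi$ independently. Set
$$X_h(x)=\frac{\|h_j\|_1}{\alpha_j}\,\frac{h_j(\omega)}{|h_j(\omega)|}\,\Phi_j(x).$$
This is a sum of at most two channels, with mean $f_h$. Since $\|h_j\|_1\le\|h_j\|_{p_j}$, inequality (5) bounds its $r$-th moment given $j$ by $(\kappa_jr\|h_j\|_{p_j}/\alpha_j)^r=(r\nu(h))^r$. For $h=0$, take $X_h=0$. ∎

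**Lemma A.3 (Nested minimizers).** *Let $\mathcal X=K_0\supseteq K_1\supseteq\cdots$ be closed convex sets, each containing a point with $V<P$. Then $V$ has a unique minimizer $h_t$ on $K_t$, and $h_0=0$. The values $v_t=V(h_t)$ lie in $[0,P)$ and satisfy (2).*

*Proof.* By property (ii), every minimizing sequence is Cauchy and minimizers are unique. For $s\le t$, the midpoint of $h_s$ and $h_t$ lies in $K_s$. Hence $v_s+\nu(h_t-h_s)^2/2\le(v_s+v_t)/2$. ∎

### A.3 Arbitrary streams

**Theorem A.4 (Unrestricted pools).** *A deterministic learner satisfies (1) with cost $O(m^2\log^2m)$, and writes at only $O(m\log^2m)$ steps.*

*Proof.* Let $\mathcal F_t$ be the convex set of $f\in\mathcal S_1$ that meet the first $t$ contexts. For $t\ge1$, let $K_t$ be the closure of
$$\{h:\|f-f_h\|_\infty\le\varepsilon/4\text{ for some }f\in\mathcal F_t\}.$$
Lemma A.3 applies by property (i). Divide $[0,P)$ into intervals of length at most $\varepsilon^2/36$.

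At $t=1$, and whenever $v_t$ enters a new interval, choose $f\in\mathcal F_t$ within $\varepsilon/3$ of $f_{h_t}$. Cancel the previous approximant. Append an approximant $N$ of width $O(m)$ with $\|N-f\|_\infty\le\varepsilon/6$, using Proposition A.1.

Consider any $t'\ge t$ with $v_{t'}$ in the same interval. By (2), $\|f_{h_{t'}}-f_{h_t}\|_\infty\le\varepsilon/6$. Some $f'\in\mathcal F_{t'}$ is within $\varepsilon/3$ of $f_{h_{t'}}$. Therefore $\|N-f'\|_\infty\le\varepsilon$, which gives (1). There are $O(Pm)$ intervals, and each is entered at most once. ∎

### A.4 Finite pools

**Theorem A.5 (Append-only sampling).** *For a pool of size $n$, a learner always satisfies (1) and has expected cost $O(m\log^5\!m\,\log(mn))$. It writes at only $O(m\log^2m)$ steps.*

*Proof.* Apply Lemma A.3 to
$$K_t=\{h:\mathrm{err}_{C_s}(f_h)\le\tau_s+\varepsilon/4\text{ for all }s\le t\}.$$
These sets are closed and convex by property (iii). Each contains a point with $V<P$ by property (i).

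*Schedule.* Let $D=\lceil\log_2(16P/\varepsilon^2)\rceil$. For $0\le\ell\le D$, let $I_\ell(t)$ be the half-open dyadic subinterval of $[0,P)$ of length $P2^{-\ell}$ that contains $v_t$. For each visited interval $I$, let $a_I=h_s$, where $s$ is the first time with $v_s\in I$. The root has $a_I=0$.

For $I$ at level $\ell\ge1$ with parent $I^+$, put $\Delta_I=a_I-a_{I^+}$. Inequality (2) gives
$$\nu(\Delta_I)^2\le P2^{1-\ell},\qquad\nu\Bigl(h_t-\sum_{\ell=1}^D\Delta_{I_\ell(t)}\Bigr)\le\frac\varepsilon4. \tag{6}$$

Set
$$\beta=\ln(2^{D+2}mn),\qquad k_\ell=\bigl\lceil\beta\,(1+1440D^2P2^{-\ell}/\varepsilon^2)\bigr\rceil .$$
On entering $I$ at level $\ell$, append the average $S_I$ of $k_\ell$ fresh copies of $X_{\Delta_I}$. On leaving $I$, append $-S_I$. The intervals containing $v_0=0$ have $\Delta_I=0$ and need no write. Thus $N_t=\sum_{\ell=1}^DS_{I_\ell(t)}$.

*Cost.* Since $v_t$ is nondecreasing, each interval is entered at most once. Writes occur at no more than $2^D$ steps. The total cost is at most
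$$4\sum_{\ell=1}^D2^\ell k_\ell=O\bigl(\beta(2^D+D^3Pm)\bigr)=O(m\log^5\!m\,\log(mn)).$$

*Accuracy.* Condition on the history just before $S_I$ is drawn. Fix $Q$ in the pool, and write $X=X_{\Delta_I}$ and $\nu=\nu(\Delta_I)$. Jensen's inequality and property (iii) give $\mathbb E\|X\|_Q^r\le(r\nu)^r$ for $r\ge2$. Hence
$$\mathbb E\|X-\mathbb EX\|_Q^r\le(2r\nu)^r\le r!\,(6\nu)^r .$$

Take $b=6\nu$ and $y=\varepsilon/(2D)$. By (6),
$$k_\ell\ge\beta(1+5b^2/y^2)\ge\beta(4b^2+2by)/y^2 .$$
Bernstein's inequality in $L^2(Q)$ shows that $\|S_I-f_{\Delta_I}\|_Q>y$ has conditional probability at most $2e^{-\beta}$. The pool is fixed, so we may take a union bound over its $n$ members and the fewer than $2^{D+1}$ intervals. With probability at least $1-1/m$, none of these events occurs.

In that case, for all $s\le t$,
$$\mathrm{err}_{C_s}(N_t)\le\Bigl(\tau_s+\frac\varepsilon4\Bigr)+\frac\varepsilon4+D\cdot\frac\varepsilon{2D}=\tau_s+\varepsilon .$$

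*Certainty.* The learner checks (1) at each step. If the check fails, it cancels its active writes and switches permanently to the learner of Theorem A.4, started on the full history. This adds $O(m\log^2m)$ to the expected cost and $O(m\log^2m)$ writing steps. ∎

Theorems A.4 and A.5 prove Theorem 2.1(b).

## Appendix B: Lower Bounds

All contexts here have $\tau=0$ and $\delta=f_b(x)$, with $f_b$ from (3). They are therefore $B$-compatible.

By (4), on topic $t$ the function $f_b$ is within $B/(3e\lambda)\le\varepsilon/2$ of
$$\frac AM\sum_i(|\zeta_i|-b_t)_+ .$$
The targets for $b_t=0$ and $b_t=1$ consequently differ by $A\varphi(\zeta)$, up to error $\varepsilon$.

### B.1 The skill needs many directions

Let $\Pi$ be an orthogonal projection of rank $R$ on $\mathbb R^M$. Let $\Gamma(\zeta)$ be any measurable function of $\Pi\zeta$.

**Lemma B.1 (All states).** *If $|\Gamma-A\varphi|\le3\varepsilon$ on $[-1,1]^M$, then $R\ge M/2$.*

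*Proof.* Suppose $R<M/2$. A vertex $\zeta$ of the polytope $[-1,1]^M\cap\ker\Pi$ has at least $M-R$ coordinates equal to $\pm1$. Thus $\varphi(\zeta)\ge1/2$, while $\varphi(0)=0$ and $\Gamma(\zeta)=\Gamma(0)$. This gives $A/2\le6\varepsilon$, contradicting $A\ge100\varepsilon$. ∎

For $c\in\{-1,0,1\}^M$, let $Q_c$ be the law of $c+\xi$, where $\xi$ is uniform in the ball of radius $\sqrt M/32$. Its support satisfies $|\zeta|\le\sqrt{2M}$.

**Lemma B.2 (A finite pool).** *If $\|\Gamma-A\varphi\|_{Q_c}\le3\varepsilon$ for every $c$, then*
$$R>R_M:=\frac{M}{6\log_2(1+256\sqrt M)} .$$

*Proof.* Suppose $R\le R_M$. The set $\Pi\{0,1\}^M$ lies in an $R$-dimensional ball of radius $\sqrt M$. It is covered by at most $(1+256\sqrt M)^R\le2^{M/6}$ balls of radius $1/128$. Some ball therefore contains the projections of at least $2^{5M/6}$ points of $\{0,1\}^M$.

A Hamming ball of radius $M/4$ has at most $2^{0.82M}$ points. So two of these points differ in at least $M/4$ coordinates. Their difference $c$ satisfies $\varphi(c)\ge1/4$ and $|\Pi c|\le1/64$.

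Translating the uniform law on an $M$-dimensional ball of radius $r$ by $v$ changes it by at most $|v|\sqrt M/r$ in total variation. Indeed, the uncovered volume is at most $|v|$ times the volume of a central section. Since $\Gamma(c+\xi)=\Gamma(\Pi c+\xi)$, the laws of $\Gamma$ under $Q_c$ and $Q_0$ are at distance at most $32|\Pi c|\le1/2$.

On the other hand, $\varphi$ is $M^{-1/2}$-Lipschitz. Hence $\varphi\le1/32$ under $Q_0$ and $\varphi\ge7/32$ under $Q_c$. Because $3A/32>9\varepsilon$, Chebyshev's inequality shows that $\{\Gamma\ge A/8\}$ has probability at most $1/9$ under $Q_0$ and at least $8/9$ under $Q_c$. The distance is therefore at least $7/9$, a contradiction. ∎

### B.2 Each topic needs a new write

Choose $b$ uniformly and present the topics in order. Fix the learner's random seed and $b_1,\dots,b_{t-1}$. The history before topic $t$ does not depend on $b_t$.

Compare the two continuations $b_t=0$ and $b_t=1$. Suppose they append $k_0$ and $k_1$ channels during topic $t$, and end with memories $N^0$ and $N^1$. All older channels cancel in $\Gamma=N^0-N^1$. Each new channel reads two linear forms. On topic $t$, therefore, $\Gamma$ is a function of a projection of $\zeta$ of rank
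$$R\le2(k_0+k_1). \tag{7}$$

*Proof of Theorem 2.1(c).* Set $M=\min\{H,\lfloor\log_3(n/H)\rfloor\}$. Since $n\ge m^2$ and $m\ge m_0$, we have $M=\Omega(\min\{m,\log n\})$. In each topic, present all $3^M$ distributions $Q_c$. The pool has size $H3^M\le n$ and does not depend on $b$.

Both continuations satisfy (1), so $\|\Gamma-A\varphi\|_{Q_c}\le3\varepsilon$ for every $c$. Lemma B.2 and (7) give $(k_0+k_1)/2\ge R_M/4$. Summing over topics, the expected cost is at least
$$HR_M/4=\Omega\bigl(m\min\{m,\log n\}/\log m\bigr).$$
Some fixed $b$ attains this expectation. ∎

*Proof of Theorem 2.1(d).* Set $M=H$. During topic $t$, repeatedly present a single state with $\zeta\in[-1,1]^M$ at which the current error exceeds $\varepsilon$. Stop when no such state exists or when at least $M/8$ channels have been appended during the topic. Each fact forces a nonempty write, so the stream has at most $H\lceil M/8\rceil\le m^2$ facts.

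Suppose $k_0$ and $k_1$ are both below $M/8$. Then both continuations end with error at most $\varepsilon$ on the whole cube, and $|\Gamma-A\varphi|\le3\varepsilon$ there. But (7) gives $R<M/2$, contradicting Lemma B.1. Each topic thus has expected cost at least $M/16$. The total is at least $H^2/16=\Omega(m^2)$. ∎

## Appendix C: Proofs of the Extensions

*Proof of Corollary 5.1.* Run the learner of Appendix A with accuracy $\varepsilon/3$.

If $\mathrm{err}_{C_t}(N_{t-1})\le\varepsilon/3$, give it a surrogate context with the same query distribution, correction $N_{t-1}(x)$, and tolerance $\varepsilon/3$. The function $f^*$ meets this surrogate, and Theorem 2.1(b) allows adaptively chosen corrections. Later errors are at most $2\varepsilon/3$ on the surrogate, and hence at most $\varepsilon$ on $C_t$. The surrogate is determined by its query distribution and the checkpoint index.

Otherwise, give the learner $C_t$ and store its targets. The learner must write at such a step, so there are only $O(m\log^2m)$ of them. All minimizers and anchors can be recomputed from the stored data. ∎

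*Proof of Corollary 5.2.* A *timed expansion* assigns each channel a start time in $\{1,\dots,T\}$, and uses at time $t$ only the channels that have started.

Divide time greedily into phases. Continue a phase while some timed expansion of path norm at most $2B$ meets $\mathcal C_t$ at every time $t$ in the phase. A phase starting at $t_0$ cannot end before the drift after $t_0$ exceeds $B$, because $f_{t_0}$ and the subsequent differences form such an expansion. There are therefore at most $1+\rho$ phases.

Within a phase, treat $(x,t)$ as the state. In Lemma A.2, replace $\Lambda$ by $\Lambda\times\{1,\dots,T\}$, take $q_0=\ln(KT)$, and multiply each feature by the indicator that it has started. The proof is unchanged and gives $P=O(\log^2(mT))$.

Apply the schedule of Theorem A.5 to the at most $T^2$ pairs of a valid context and a time. Append each sampled channel only once it has started, and cancel it only if it was appended. Choose $\beta=O(\log(mT))$ so that the failure probability is at most $1/T$. After a failure, use a fresh batch expansion at each remaining step of the phase, at total cost $O(mT)$. Cancel the active channels when the phase ends. The expected cost per phase is $O(m\log^6(mT))$. ∎

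*Proof of Corollary 5.3.* Run independent copies of the learner of Theorem A.5, one per layer, and update them from the bottom upward. Define
$$e_0=0,\qquad e_\ell=\tau+\gamma(e_{\ell-1}+\tau)+\varepsilon .$$

At step $t$, suppose layer $\ell-1$ has error at most $e_{\ell-1}$ on each context $s\le t$. Let $y$ be its current output on that context. Give layer $\ell$ a new context whose state is $U_\ell(y)$ at a random position, and whose correction is the target minus $F_\ell(y)$ at that position. Use tolerance $\tau+\gamma(e_{\ell-1}+\tau)$.

The sequence $y$ is within $e_{\ell-1}+\tau$ of the corresponding states of the model with expansions $R^*$. By the Lipschitz assumption, $R_\ell^*$ meets the new context. The stream of layer $\ell$ is thus $B$-compatible, and (1) gives error at most $e_\ell$.

This stream has at most $T^2$ contexts and depends only on the random choices of lower layers. Conditional on those choices it is fixed in advance, so Theorem A.5 applies with $n=T^2$. Solving the recursion for $e_\ell$ gives the stated error bound. ∎
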